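# A SHORT PROOF OF THE FINITE SAMPLE BIAS FORMULA FOR MULTIPLE IMPUTATION

Claude

*Autonomous unpublished manuscript*

Kim (2004) obtained the exact bias of Rubin's variance estimator in linear regression. His theorem is proved here, in full, by comparing the imputed sample with the sample that would have been seen without nonresponse. The imputation noise and the error in predicting the missing values have proportional covariance matrices, so the required moments can be read off from ordinary least squares. No matrix inversion identity or trace calculation is needed. The comparison also gives Kim's theorem for general linear estimators, and one of its two bias terms is shown to vanish whenever the complete sample variance estimator is nonnegative.

*AMS 2000 subject classifications.* Primary 62D05; secondary 62J05.

*Key words and phrases.* Missing data, prediction error, Rubin's rules, variance estimation.

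**1. Introduction.** In the multiple imputation method of Rubin (1978, 1987), the missing values are filled in several times at random and each completed sample is analyzed by a complete data method. The spread of the results is then used to account for nonresponse. We consider the method under the regression model

$$
Y_i=\mathbf x_i'\boldsymbol\beta+e_i,\qquad e_i\overset{\text{i.i.d.}}{\sim}N(0,\sigma^2),\qquad i=1,\ldots,n, \tag{1}
$$

with known, nonrandom $\mathbf x_i\in\mathbb R^p$.

Units $1,\ldots,r$ respond. Write $\mathbf y_n$ and $X_n$ for the outcome vector and design matrix of the full sample. The subscripts $r$ and $n-r$ select the rows of the respondents and of the nonrespondents. We assume that $X_r$ has rank $p$. For $m=r$ and $m=n$, put

$$
S_m=X_m'X_m,\qquad \hat{\boldsymbol\beta}_m=S_m^{-1}X_m'\mathbf y_m,\qquad R_m=\|\mathbf y_m-X_m\hat{\boldsymbol\beta}_m\|^2 .
$$

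The facts about least squares that we take as known are

$$
E(\hat{\boldsymbol\beta}_m)=\boldsymbol\beta,\qquad \operatorname{Var}(\hat{\boldsymbol\beta}_m)=S_m^{-1}\sigma^2,\qquad E(R_m)=(m-p)\sigma^2. \tag{2}
$$

The imputation scheme of Schenker and Welsh (1988) has four steps.

[M1] Given $\mathbf y_r$, generate $\sigma^{*2}_{(k)}$ as $R_r/\chi^2_{r-p}$.

[M2] Given $\mathbf y_r$ and $\sigma^*_{(k)}$, generate $\boldsymbol\beta^*_{(k)}$ from $N(\hat{\boldsymbol\beta}_r,S_r^{-1}\sigma^{*2}_{(k)})$.

[M3] Given all of these, generate $\mathbf e^{**}_{(k)}$ from $N(\mathbf 0,I_{n-r}\sigma^{*2}_{(k)})$, and replace $\mathbf y_{n-r}$ by $\mathbf y^{**}_{(k)}=X_{n-r}\boldsymbol\beta^*_{(k)}+\mathbf e^{**}_{(k)}$.

[M4] Carry out these steps for $k=1,\ldots,M$, independently given $\mathbf y_r$, where $M\ge2$.

Let $\hat{\boldsymbol\beta}_{I(k),n}$ and $R_{I(k),n}$ be the least squares coefficient and the residual sum of squares of the $k$th completed sample. The point estimator and Rubin's variance estimator are

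$$
\hat{\boldsymbol\beta}_{M,n}=\frac1M\sum_{k=1}^M\hat{\boldsymbol\beta}_{I(k),n},\qquad \hat V_{M,n}=W_{M,n}+(1+M^{-1})B_{M,n}, \tag{3}
$$

with within-imputation and between-imputation components

$$
W_{M,n}=\frac1M\sum_{k=1}^M S_n^{-1}\frac{R_{I(k),n}}{n-p},\qquad
B_{M,n}=\frac1{M-1}\sum_{k=1}^M(\hat{\boldsymbol\beta}_{I(k),n}-\hat{\boldsymbol\beta}_{M,n})(\hat{\boldsymbol\beta}_{I(k),n}-\hat{\boldsymbol\beta}_{M,n})'.
$$

Schenker and Welsh justified (3) in large samples. Kim (2004, Theorem 2.1) found the exact mean and variance of $\hat{\boldsymbol\beta}_{M,n}$ and the exact mean of $\hat V_{M,n}$. His proof computes the covariance of every pair of completed observations. It then reduces the resulting sums by two applications of the matrix inversion lemma and by a separate trace calculation. For a univariate normal sample, von Hippel (2013) reached the bias formula by another route, deriving the distributions of the imputed mean and variance.

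The next section states a comparison lemma and Kim's theorem. Section 3 treats other ways of generating the scale parameter, and Section 4 treats general linear estimators. Section 5 relates the argument to earlier ideas. The whole proof of the main theorem is contained in Appendices A and B.

**2. Finite sample properties.** As in Kim (2004), response is ignorable, the set of respondents is held fixed, and moments refer jointly to model (1) and the imputation draws. We measure the missing values and their imputations from the same origin, the least squares prediction:

$$
\mathbf d=\mathbf y_{n-r}-X_{n-r}\hat{\boldsymbol\beta}_r,\qquad
\mathbf d_{(k)}=\mathbf y^{**}_{(k)}-X_{n-r}\hat{\boldsymbol\beta}_r .
$$

Thus $\mathbf d$ is the unobserved prediction error and $\mathbf d_{(k)}$ is the imputation noise.

LEMMA 2.1. *Assume model* (1) *and steps* [M1]–[M4], *with $r>p+2$, and let $\lambda=(r-p)/(r-p-2)$. Then $\mathbf d$ and the $\mathbf d_{(k)}$ have mean zero, the vectors $\mathbf y_r,\mathbf d_{(1)},\ldots,\mathbf d_{(M)}$ are pairwise uncorrelated, and*

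$$
\operatorname{Var}(\mathbf d_{(k)})=\lambda\operatorname{Var}(\mathbf d). \tag{4}
$$

The lemma is proved in Appendix A.

THEOREM 2.1 [Kim (2004)]. *In the setting of Lemma* 2.1, *with $\Delta=S_r^{-1}-S_n^{-1}$,*

$$
E(\hat{\boldsymbol\beta}_{M,n})=\boldsymbol\beta, \tag{5}
$$

$$
\operatorname{Var}(\hat{\boldsymbol\beta}_{M,n})=S_r^{-1}\sigma^2+M^{-1}\lambda\Delta\sigma^2, \tag{6}
$$

$$
E(W_{M,n})=\Big\{1+(\lambda-1)\frac{n-r}{n-p}\Big\}S_n^{-1}\sigma^2, \tag{7}
$$

$$
E(B_{M,n})=\lambda\Delta\sigma^2 . \tag{8}
$$

*Consequently,*

$$
E(\hat V_{M,n})-\operatorname{Var}(\hat{\boldsymbol\beta}_{M,n})=(\lambda-1)\Big\{\frac{n-r}{n-p}S_n^{-1}+\Delta\Big\}\sigma^2. \tag{9}
$$

The theorem is proved in Appendix B.

The idea is as follows. Adding the true missing values to the respondents changes the coefficient by a linear function of $\mathbf d$, whose variance is $\Delta\sigma^2$. It raises the residual sum of squares by a quadratic form in $\mathbf d$, whose mean is $(n-r)\sigma^2$. Adding imputed values instead applies the same two functions to $\mathbf d_{(k)}$. By (4), both moments are multiplied by $\lambda$.

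**3. A modification.** Step [M1] enters the proofs only through the equation $E(\sigma^{*2}_{(k)})=\lambda\sigma^2$. Suppose it is replaced by any rule, common to all $k$, that generates from $\mathbf y_r$ a nonnegative $\sigma^{*2}_{(k)}$ with finite mean. Then Lemma 2.1 and Theorem 2.1 hold with

$$
\lambda=E(\sigma^{*2}_{(k)})/\sigma^2. \tag{10}
$$

If $r<n$, the matrix in braces in (9) is positive definite. Rubin's estimator is therefore unbiased if and only if $\sigma^{*2}_{(k)}$ is unbiased for $\sigma^2$.

For example, Kim (2004, Section 3) considered the conjugate posterior draws $(\nu_0\sigma_0^2+R_r)/\chi^2_{\nu_0+r-p}$. For these,

$$
\lambda=\frac{\nu_0\sigma_0^2/\sigma^2+r-p}{\nu_0+r-p-2},
$$

and (9) becomes his formula (23). His recommended values, $\nu_0=2$ and $\sigma_0^2=0$, give $\lambda=1$.

**4. Extensions.** Now let the complete sample analysis consist of $\hat\theta_n=\boldsymbol\alpha'\mathbf y_n$ and the variance estimator $\hat V_n=\mathbf y_n'\Omega\mathbf y_n$, where $\boldsymbol\alpha$ and the symmetric matrix $\Omega$ are nonrandom. Evaluate both on each completed sample. In this section and Appendix C, $\hat\theta_{M,n}$ and $B_{M,n}$ are the mean and the sample variance of the $M$ point estimates, $W_{M,n}$ is the mean of the $M$ variance estimates, and $\hat V_{M,n}$ is given by (3).

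Let $\hat{\mathbf y}$ be $\mathbf y_n$ with its missing part replaced by $X_{n-r}\hat{\boldsymbol\beta}_r$. By Lemma 2.1, $\hat\theta_{\infty,n}=\boldsymbol\alpha'\hat{\mathbf y}$ is the mean square limit of $\hat\theta_{M,n}$ as $M\to\infty$. Kim uses the congeniality condition of Meng (1994) in the form

$$
\operatorname{Var}(\hat\theta_{\infty,n})=\operatorname{Var}(\hat\theta_n)+\operatorname{Var}(\hat\theta_{\infty,n}-\hat\theta_n). \tag{11}
$$

Write $h_{ij}=\mathbf x_i'S_r^{-1}\mathbf x_j$ and $g_{ij}=h_{ij}+\delta_{ij}$, where $\delta_{ij}$ is the Kronecker delta.

THEOREM 4.1. *In the setting of Lemma* 2.1, *suppose that $\hat V_n$ is unbiased for $\operatorname{Var}(\hat\theta_n)$ under model* (1) *and that* (11) *holds. Then $E(\hat\theta_{M,n})=E(\hat\theta_n)$,*

$$
\operatorname{Var}(\hat\theta_{M,n})=\Big\{\sum_{i\le r}\alpha_i^2+2\sum_{i\le r<j}\alpha_i\alpha_jh_{ij}+\sum_{i,j>r}\alpha_i\alpha_j\big(h_{ij}+M^{-1}\lambda g_{ij}\big)\Big\}\sigma^2 \tag{12}
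$$

*and*

$$
E(\hat V_{M,n})-\operatorname{Var}(\hat\theta_{M,n})=2\sigma^2\sum_{i=1}^n\sum_{j>r}\Omega_{ij}h_{ij}+(\lambda-1)\sigma^2\sum_{i,j>r}(\Omega_{ij}+\alpha_i\alpha_j)g_{ij}. \tag{13}
$$

*If $\Omega$ is nonnegative definite, the first term on the right of* (13) *is zero.*

The theorem is proved in Appendix C. It also holds for the schemes of Section 3, with $\lambda$ given by (10).

Apart from its last sentence, this is Theorem 4.1 of Kim (2004), with the bias arranged as in his formula (31). Kim showed that the first term vanishes when $\Omega$ is a multiple of $I_n-X_nS_n^{-1}X_n'$. The last sentence shows that nonnegativity is enough. Hence his modified scheme makes Rubin's estimator exactly unbiased for every congenial linear estimator with a nonnegative, unbiased, quadratic variance estimator.

**5. Discussion.** The ingredients of the proof are classical. That filling in fitted values changes neither the least squares coefficient nor the residual sum of squares is the missing plot principle of Yates (1933). That the increase in the residual sum of squares is a quadratic form in the prediction errors underlies the test of Chow (1960). Griffith (2010) discusses the agreement between imputation variances and prediction variances.

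The idea that imputations should imitate the missing values in their first two moments is also not new. It is behind the proper imputation of Rubin (1987) and is a hypothesis in the large sample results of Brownstone (1991). Kim (2004) himself splits an imputed value into a prediction and noise in his (13). After his theorem, in his (19), he interprets $\Delta\sigma^2$ as $\operatorname{Var}(\hat{\boldsymbol\beta}_r)-\operatorname{Var}(\hat{\boldsymbol\beta}_n)$.

The simplification here comes from using the exact proportionality (4) at the outset. One comparison then gives both the within-imputation and the between-imputation moments, and the matrices that describe the effect of imputation are never evaluated. It replaces the inversion identities (B.1)–(B.4), the double sums (B.6)–(B.10) and the traces (B.14)–(B.18) of Kim's proof. Unlike von Hippel's route, it covers every design and does not require the distribution of any completed sample statistic. It uses model (1) only through the facts that the errors have mean zero and covariance matrix $\sigma^2I_n$.

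## APPENDIX A

PROOF OF LEMMA 2.1. Since $E(1/\chi^2_\nu)=1/(\nu-2)$ for $\nu>2$, step [M1] and (2) give $E(\sigma^{*2}_{(k)})=\lambda\sigma^2$. Compare

$$
\mathbf d=X_{n-r}(\boldsymbol\beta-\hat{\boldsymbol\beta}_r)+\mathbf e_{n-r},\qquad
\mathbf d_{(k)}=X_{n-r}(\boldsymbol\beta^*_{(k)}-\hat{\boldsymbol\beta}_r)+\mathbf e^{**}_{(k)},
$$

where $\mathbf e_{n-r}=(e_{r+1},\ldots,e_n)'$. The two terms of $\mathbf d$ are uncorrelated and have mean zero, so

$$
\operatorname{Var}(\mathbf d)=(X_{n-r}S_r^{-1}X_{n-r}'+I_{n-r})\sigma^2. \tag{A.1}
$$

By [M2] and [M3], the same statements hold for $\mathbf d_{(k)}$ given $(\mathbf y_r,\sigma^*_{(k)})$, with $\sigma^{*2}_{(k)}$ in place of $\sigma^2$. Taking expectations gives (4). Given $\mathbf y_r$, the $\mathbf d_{(k)}$ are independent with mean zero, so they are uncorrelated with each other and with $\mathbf y_r$. □

## APPENDIX B

PROOF OF THEOREM 2.1. For $\mathbf u\in\mathbb R^{n-r}$, complete the sample with $X_{n-r}\hat{\boldsymbol\beta}_r+\mathbf u$. The completed outcome vector is

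$$
X_n\hat{\boldsymbol\beta}_r+\begin{pmatrix}\mathbf y_r-X_r\hat{\boldsymbol\beta}_r\\ \mathbf 0\end{pmatrix}+\begin{pmatrix}\mathbf 0\\ \mathbf u\end{pmatrix}.
$$

Regress each term on $X_n$. The first is fitted exactly. The third has coefficient $A\mathbf u$ and residual $C\mathbf u$, for some nonrandom matrices $A$ and $C$. The second is orthogonal to the columns of $X_n$ by the normal equations, so it is its own residual. It is also orthogonal to the third term, and hence to $C\mathbf u$. Thus the completed sample has

$$
\text{coefficient }\ \hat{\boldsymbol\beta}_r+A\mathbf u,\qquad \text{residual sum of squares }\ R_r+\|C\mathbf u\|^2. \tag{B.1}
$$

The choice $\mathbf u=\mathbf d$ gives the true sample, so $A\mathbf d=\hat{\boldsymbol\beta}_n-\hat{\boldsymbol\beta}_r$ and $\|C\mathbf d\|^2=R_n-R_r$. Because $\operatorname{Cov}(\hat{\boldsymbol\beta}_n,\hat{\boldsymbol\beta}_r)=S_n^{-1}X_r'X_rS_r^{-1}\sigma^2=S_n^{-1}\sigma^2$, it follows from (2) that

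$$
\operatorname{Var}(A\mathbf d)=\Delta\sigma^2,\qquad E\|C\mathbf d\|^2=(n-r)\sigma^2. \tag{B.2}
$$

The choice $\mathbf u=\mathbf d_{(k)}$ gives the $k$th imputed sample. Both left-hand sides in (B.2) are linear in the covariance matrix of the mean zero vector $\mathbf d$, so (4) yields

$$
\operatorname{Var}(A\mathbf d_{(k)})=\lambda\Delta\sigma^2,\qquad E\|C\mathbf d_{(k)}\|^2=\lambda(n-r)\sigma^2. \tag{B.3}
$$

By (B.1) and (B.3), $E(R_{I(k),n})=\{r-p+\lambda(n-r)\}\sigma^2$, which gives (7). Also $\hat{\boldsymbol\beta}_{I(k),n}=\hat{\boldsymbol\beta}_r+A\mathbf d_{(k)}$. By Lemma 2.1, the $A\mathbf d_{(k)}$ have mean zero and are uncorrelated with each other and with $\hat{\boldsymbol\beta}_r$. Averaging over $k$ gives (5) and (6). The sample covariance matrix of the $A\mathbf d_{(k)}$ is $B_{M,n}$, and it is unbiased for their common variance, which is (8). Substituting (6)–(8) into the left-hand side of (9), using (3), gives the right-hand side. □

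## APPENDIX C

PROOF OF THEOREM 4.1. The true outcome vector and the $k$th completed one are

$$
\mathbf y_n=\hat{\mathbf y}+\begin{pmatrix}\mathbf 0\\ \mathbf d\end{pmatrix},\qquad
\tilde{\mathbf y}_{(k)}=\hat{\mathbf y}+\begin{pmatrix}\mathbf 0\\ \mathbf d_{(k)}\end{pmatrix}. \tag{C.1}
$$

They have the same mean, so $E(\hat\theta_{M,n})=E(\hat\theta_n)$. Put $v=\operatorname{Var}(\hat\theta_n-\hat\theta_{\infty,n})$. By (A.1), $v=\sigma^2\sum_{i,j>r}\alpha_i\alpha_jg_{ij}$. Since $\hat{\mathbf y}$ is linear in $\mathbf y_r$, Lemma 2.1 gives, as in Appendix B,

$$
\operatorname{Var}(\hat\theta_{M,n})=\operatorname{Var}(\hat\theta_{\infty,n})+M^{-1}\lambda v,\qquad E(B_{M,n})=\lambda v. \tag{C.2}
$$

From $\hat{\boldsymbol\beta}_r=S_r^{-1}X_r'\mathbf y_r$, the $(i,j)$ entry of $\operatorname{Var}(\hat{\mathbf y})$ is $\delta_{ij}\sigma^2$ if $i,j\le r$ and $h_{ij}\sigma^2$ otherwise. This proves (12).

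Condition (11) and the unbiasedness of $\hat V_n$ give $\operatorname{Var}(\hat\theta_{\infty,n})=E(\hat V_n)+v$. By (C.2), the bias of $\hat V_{M,n}$ is therefore

$$
E(W_{M,n})-E(\hat V_n)+(\lambda-1)v. \tag{C.3}
$$

As the two vectors in (C.1) have equal means, $E(W_{M,n})-E(\hat V_n)=\sigma^2\sum_{i,j}\Omega_{ij}K_{ij}$, where $K=\sigma^{-2}\operatorname{Var}(\tilde{\mathbf y}_{(k)})-I_n$. By Lemma 2.1 and (A.1), $K_{ij}=0$ if neither index exceeds $r$, and $K_{ij}=h_{ij}$ if exactly one does. If both do, then

$$
K_{ij}=h_{ij}+\lambda g_{ij}-\delta_{ij}=2h_{ij}+(\lambda-1)g_{ij}.
$$

With these values and the symmetry of $\Omega$, (C.3) becomes (13).

Finally, unbiasedness means that $\boldsymbol\beta'X_n'\Omega X_n\boldsymbol\beta+\sigma^2\sum_i\Omega_{ii}=\sigma^2\boldsymbol\alpha'\boldsymbol\alpha$ for every $\boldsymbol\beta$, so $X_n'\Omega X_n=0$. If $\Omega$ is nonnegative definite, this forces $\Omega X_n=0$. Then $\sum_{i=1}^n\Omega_{ij}h_{ij}=\big(\sum_{i=1}^n\Omega_{ji}\mathbf x_i'\big)S_r^{-1}\mathbf x_j=0$ for every $j$. □
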